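\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PESBA}{\textsc{PESBA}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\push}{\mathtt{push}}
\newcommand{\pop}{\mathtt{pop}}
\newcommand{\trans}{\mathtt{transfer}}
\newcommand{\mv}{\mathtt{move}}
\newcommand{\tst}{\mathtt{test}}
\newcommand{\add}{\mathtt{add}}
\newcommand{\spl}{\mathtt{split}}

\title{One, Two or Three Busy Agents:\\ Running-Time Lower Bounds for Public Event Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In public event scheduling with busy agents, $m$ events are placed on a timeline so that agents, who must also finish their own preemptive jobs, can attend for as long as possible. Li, Li, Li and Zhang solved the case of one event in polynomial time. We ask how far exact algorithms extend to more events, and show that the answer changes twice as the number of agents grows from one to three.

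Let $N$ be the input size, and suppose first that the timeline is polynomially bounded. With one agent, the problem is solvable in time $2^{O(m)}N^{O(1)}$. With two agents, it is solvable in time $f(m)N^{O(\sqrt m)}$ but not in time $f(m)N^{o(\sqrt m)}$. With three agents, it is not solvable in time $f(m)N^{o(m/\log m)}$, so trying all schedules is nearly optimal. For arbitrary timelines, the optimal exponent is $\Theta(m)$ already for two agents. The lower bounds assume the Exponential Time Hypothesis and hold for events of equal length. The proofs show that a busy agent can simulate a stack and can be simulated by one.
\end{abstract}

\section{Introduction}

Suppose that a department wants to hold ten one-hour seminars for a few senior visitors. Each visitor has tasks with release times and deadlines, and will rearrange these tasks in order to attend as much as possible. The department wants to maximize the total attendance. There are few seminars and very few visitors, so one may hope to find the best schedule without trying all combinations of starting times. The difficulty is that a visitor who attends on Monday postpones some work, and this work may keep her from attending on Friday.

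Li, Li, Li and Zhang~\cite{LLLZ} introduced this problem as Public Event Scheduling with Busy Agents (\PESBA). From the perspective of approximation, they obtained the ratio $\frac12$ in general and $1-\frac1e$ for polynomially bounded timelines. From the perspective of exact computation, they proved two results. One event can be scheduled optimally in polynomial time, and the problem with many events is NP-hard for a single agent.

These two results leave a wide gap. The hardness proof is a reduction from Partition, so it needs many events, different event lengths and an exponentially long timeline. It uses only rigid jobs. It therefore does not exclude an algorithm with running time $f(m)N^{O(1)}$ for $m$ events and input size $N$, or a polynomial algorithm for events of equal length. We rule out both, under standard assumptions, as soon as there are two agents. We know of no earlier bounds for \PESBA{} in terms of the numbers of events and agents beyond those of~\cite{LLLZ}.

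\subsection{Our Contributions}

Let $T$ be the number of time slots. Throughout, $f$ denotes a computable function and ETH is the Exponential Time Hypothesis. Table~\ref{tab:results} summarizes the results, all of which concern exact optimization.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Timeline & Agents & Algorithm & Impossible under ETH\\
\hline
polynomial & $1$ & $2^{O(m)}N^{O(1)}$ & \\
polynomial & $2$ & $2^{O(m\log m)}N^{O(\sqrt m)}$ & $f(m)N^{o(\sqrt m)}$\\
polynomial & $\ge 3$ & $N^{O(m)}$ (enumeration) & $f(m)N^{o(m/\log m)}$\\
arbitrary & $\ge 2$ & $f(m)N^{O(m)}$ & $f(m)N^{o(m)}$\\
\hline
\end{tabular}
\caption{The time needed to schedule $m$ events optimally.}
\label{tab:results}
\end{table}

\paragraph{Main Result 1 (Theorem~\ref{thm:hard}).}
Let the timeline be polynomially bounded and let all events have the same length. With two agents, \PESBA{} is NP-hard and W[1]-hard in $m$, and under ETH it has no $f(m)N^{o(\sqrt m)}$ algorithm. With three agents, under ETH it has no $f(m)N^{o(m/\log m)}$ algorithm.

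\medskip
In the reduction (Section~\ref{sec:hard}), the nested jobs of an agent act as a stack of integer registers. Sliding an event moves attendance from one agent to another, which transfers a number between two stacks. In this way $p\ge2$ agents can express any binary constraint satisfaction problem whose graph can be drawn in a book with $p$ pages. Two pages suffice for grids, and three suffice for certain expanders.

\paragraph{Main Result 2 (Theorem~\ref{thm:alg}).}
Let the timeline be polynomially bounded and let the event lengths be arbitrary. With one agent, \PESBA{} is solvable in time $2^{O(m)}N^{O(1)}$, and in polynomial time if the number of distinct lengths is bounded. With two agents, it is solvable in time $2^{O(m\log m)}N^{O(\sqrt m)}$.

\medskip
Thus the square root in Main Result 1 is tight, and under ETH neither of its lower bounds holds with fewer agents. The proof (Section~\ref{sec:alg}) is a converse of the reduction. Whatever her jobs are, an agent's attendance can be evaluated with $O(m)$ operations on one stack. A computation with two stacks has a planar structure, which yields the square root.

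\paragraph{Main Result 3 (Theorem~\ref{thm:arb}).}
For arbitrary timelines and any number of agents, \PESBA{} is solvable in time $f(m)N^{O(m)}$. Under ETH it has no $f(m)N^{o(m)}$ algorithm, even for two agents and events of equal length.

\medskip
So the one-event theorem of~\cite{LLLZ} extends to every fixed number of events, but the degree of the polynomial must grow linearly (Section~\ref{sec:arb}). In particular, the two-agent bound in Main Result 2 needs its assumption on the timeline.

\subsection{Other Related Works}

\paragraph{Related Scheduling Problems.}
Baptiste~\cite{Bap} minimizes the number of idle periods of unit jobs by dynamic programming. This is close in spirit to our one-agent algorithm, although events have prescribed lengths and may be attended in part. Nederlof and Swennenhuis~\cite{NS} classify scheduling problems parameterized by the number of scheduled jobs. Bikakis, Kalogeraki and Gunopulos~\cite{BKG} maximize event attendance in a probabilistic model without jobs.

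\paragraph{Parameterized Lower Bounds.}
Our starting points are the grid encoding of Clique known as Grid Tiling (see~\cite{Cygan}), Marx's theorem on constraint satisfaction~\cite{Marx}, and the three-page expanders of Dujmovi\'c, Sidiropoulos and Wood~\cite{DSW}. Letting each edge of a graph choose numbers for its two ends from a list is an idea found in the Planar Arc Supply problem of Bodlaender, Lokshtanov and Penninkx~\cite{BLP}. The grouping argument in Section~\ref{sec:arb} follows the $k$-SUM lower bound of P\u{a}tra\c{s}cu and Williams~\cite{PW}.

\paragraph{Stacks and Pages.}
The connection between stack computations, book embeddings and separators is classical~\cite{GKS}, and Madhusudan and Parlato~\cite{MP} use the treewidth of runs to decide emptiness of automata. The procedure in Section~\ref{sec:stack} is the candidate-list method for concave gap costs in sequence alignment, due to Miller and Myers~\cite{MM} and Galil and Giancarlo~\cite{GG}. Our contribution is the correspondence, in both directions, between such computations and busy agents.

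\section{Preliminaries}

An instance of \PESBA{} has time slots $1,\dots,T$, agents $1,\dots,n$, and $m$ events with integer lengths between $1$ and $T$. Intervals are sets of consecutive slots, and $[k]=\{1,\dots,k\}$. Each agent has a set of jobs. A job $j$ must receive $p_j$ slots from its \emph{window} $[r_j,d_j]$, and an agent processes at most one job per slot. The job is \emph{rigid} if it needs its whole window. The jobs of each agent are assumed to be feasible.

A solution places every event on an interval of its length and schedules all jobs. Events may overlap. An \emph{agreement slot} of an agent is a slot that is covered by an event and not used by her jobs. The goal is to maximize the \emph{total agreement}, which is the number of agreement slots summed over the agents. The decision version asks whether it can reach a threshold $K$.

Numbers are written in binary and $N$ is the input size. We state the bounds for polynomial timelines in terms of $N+T$.

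Fix an agent. Call a set $Y$ of slots \emph{independent} if her jobs can be scheduled outside $Y$. These sets form the scheduling matroid of~\cite{LLLZ}, which is the dual of a transversal matroid. If the events cover the set $X$, her best agreement is $\rank(X)$. This value is computable in polynomial time by a flow computation~\cite{LLLZ}. By Hall's theorem, $Y$ is independent if and only if
\begin{equation}\label{eq:hall}
|Y\cap I|\ \le\ \mathsf{slack}(I):=|I|-\sum_{j:\,[r_j,d_j]\subseteq I}p_j\qquad\text{for every interval }I.
\end{equation}

If the event lengths sum to at least $T$, it is optimal to cover every slot. Our algorithms therefore assume that the sum is below $T$. Then overlaps are unnecessary, as noted in~\cite{LLLZ}.

\begin{observation}\label{obs:disjoint}
If the event lengths sum to at most $T$, some optimal solution has pairwise disjoint events.
\end{observation}

\begin{proof}
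If two events overlap, glue them end to end and treat the result as one event. It can be placed inside the timeline so that it contains their former union. Repeat until no overlap remains. The covered set never shrinks.
\end{proof}

A \emph{binary CSP} consists of a graph $G=(V,E)$, a domain $[D]$ and a relation $C_{uv}\subseteq[D]^2$ for each edge $uv$. It asks for values $x_v\in[D]$ with $(x_u,x_v)\in C_{uv}$ on every edge. A restriction on a single variable can be absorbed into an incident edge, and we may assume that no relation is empty.

A \emph{$p$-page embedding} of $G$ is a linear order of $V$ together with a partition of $E$ into $p$ pages, such that no page contains edges $uu'$ and $vv'$ with $u<v<u'<v'$. A graph with a $2$-page embedding is planar. We write $\tw(G)$ for treewidth. ETH~\cite{IPZ} states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. We use four known results.

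\begin{fact}[\cite{CHKX}; see \cite{Cygan}]\label{f:clique}
Finding a $k$-clique in a $\nu$-vertex graph is NP-hard and W[1]-hard in $k$. Under ETH it has no $f(k)\nu^{o(k)}$ algorithm.
\end{fact}

\begin{fact}[\cite{Marx}]\label{f:marx}
Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Under ETH, binary CSP instances $\mathcal I$ with graph $G\in\mathcal G$ cannot be solved in time $f(G)\,|\mathcal I|^{o(\tw(G)/\log\tw(G))}$.
\end{fact}

\begin{fact}[\cite{DSW}]\label{f:exp}
There is an infinite family of bounded-degree expanders with $3$-page embeddings. In particular, for some $c>0$, infinitely many graphs with $3$-page embeddings satisfy $\tw(G)\ge c(|V|+|E|)$.
\end{fact}

\begin{fact}[see \cite{Cygan,Freuder}]\label{f:planar}
A planar graph on $k$ vertices has treewidth $O(\sqrt k)$, and a binary CSP on it with $D\ge2$ is solvable in time $D^{O(\sqrt k)}k^{O(1)}$.
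\end{fact}

\section{Hardness}\label{sec:hard}

In this section we prove the lower bounds for polynomial timelines.

\begin{theorem}\label{thm:hard}
Consider \PESBA{} with events of equal length.
\begin{enumerate}
\item[(i)] With two agents, it is NP-hard and W[1]-hard in $m$, even if $T$ is given in unary. Under ETH it has no $f(m)(N+T)^{o(\sqrt m)}$ algorithm.
\item[(ii)] With any fixed number $n\ge3$ of agents, under ETH it has no $f(m)(N+T)^{o(m/\log m)}$ algorithm.
\end{enumerate}
\end{theorem}

\paragraph{Reduction Framework.}
We pass through a simple model of computation.

\begin{definition}[Transfer Program]
A \emph{$p$-stack transfer program} is a fixed sequence of instructions acting on $p$ stacks of integer registers. There are three kinds of instruction.
\begin{itemize}
\item $\push(i)$ puts a new register with value $0$ on stack $i$.
\item $\trans(i,i',\Phi)$, where $i\ne i'$ and $\Phi$ is a nonempty list of integers, chooses an \emph{amount} $\phi\in\Phi$. It subtracts $\phi$ from the top register of stack $i$ and adds $\phi$ to the top register of stack $i'$.
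\item $\pop(i)$ removes the top register of stack $i$. It \emph{fails} unless that register has value $0$.
\end{itemize}
The stacks are empty at the start and at the end, and no transfer or pop addresses an empty stack. The program is \emph{satisfiable} if the amounts can be chosen so that no pop fails.
\end{definition}

The reduction has two steps.

\begin{enumerate}
\item Each page is simulated by a stack (Section~\ref{sec:pages}).

\begin{lemma}\label{lem:pages}
Let $p\ge2$. Given a binary CSP with domain $[D]$ and a $p$-page embedding of its graph, one can construct in polynomial time a $p$-stack transfer program that is satisfiable if and only if the CSP is. The program has $\Theta(|V|+|E|)$ transfers, and all amounts lie in $[-2D^2,2D^2]$.
\end{lemma}

\item Each stack is simulated by an agent, and each transfer by an event (Section~\ref{sec:agents}).

\begin{lemma}\label{lem:agents}
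Consider a $p$-stack transfer program with $m\ge1$ transfers, each listing at most $q$ amounts of absolute value less than $M$. In time polynomial in its binary length, one can construct a \PESBA{} instance and a threshold $K$ such that total agreement $K$ is attainable if and only if the program is satisfiable. The instance has $p$ agents, $m$ events of equal length, and $T\le24m^2qM$.
\end{lemma}
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Together, the lemmas turn a $p$-page CSP into an equivalent instance with $p$ agents and $m=\Theta(|V|+|E|)$ events, where $N+T$ is polynomial in the size of the CSP.

(i) Encode $k$-Clique in a graph $H$ on the $k\times k$ grid in the usual way. The variable in row $a$ and column $b$ is an ordered pair of vertices of $H$, which must be equal if $a=b$ and adjacent otherwise. Neighbors in a row agree in the first coordinate, and neighbors in a column agree in the second. This CSP is satisfiable exactly when $H$ has a $k$-clique.

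Order the grid row by row, reversing the direction in every second row. Horizontal edges then join consecutive vertices and cross nothing. The edges between rows $a$ and $a+1$ are nested, and we assign them to a page according to the parity of $a$. This is a $2$-page embedding. We obtain a polynomial reduction with two agents and $m=\Theta(k^2)$, and Fact~\ref{f:clique} gives all three claims.

(ii) Take a rational $c$ as in Fact~\ref{f:exp}. Let $\mathcal G$ be the class of graphs that have a $3$-page embedding and satisfy $\tw(G)\ge c(|V|+|E|)$. This class is decidable and has unbounded treewidth. For $G\in\mathcal G$, find an embedding by exhaustive search, in time depending only on $G$. Apply the reduction with $p=n$, leaving the extra pages empty. Then $m=\Theta(\tw(G))$, so an $f(m)(N+T)^{o(m/\log m)}$ algorithm would contradict Fact~\ref{f:marx}.
\end{proof}

\subsection{From Pages to Stacks}\label{sec:pages}

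Transfers preserve the sum of all registers, so a value cannot simply be copied. We store every value together with its negative.

\begin{proof}[Proof of Lemma~\ref{lem:pages}]
Let $B$ be the set of integers in $[-2D^2,2D^2]$. We use four macros, each with a constant number of transfers. In the last three, $i'$ is any stack other than $i$, and its contents are the same before and after the macro.
\begin{itemize}
\item $\mv(i,i',\Phi)$ is $\push(i')$; $\trans(i,i',\Phi)$; $\pop(i)$. It carries the top value of stack $i$ to stack $i'$. It can succeed exactly when this value lies in $\Phi$.
\item $\tst(i,\Phi)$ is $\mv(i,i',\Phi)$; $\mv(i',i,\Phi)$. It checks that the top value of stack $i$ lies in $\Phi$.
\item $\add(i)$ is $\mv(i,i',B)$; $\trans(i',i,B)$; $\pop(i')$. It replaces the top two values of stack $i$ by their sum, provided the upper one lies in $B$.
\item $\spl(i,\Phi,\Psi)$ is $\push(i')$; $\trans(i,i',\Psi)$; $\tst(i,\Phi)$; $\mv(i',i,\Psi)$. It replaces the top value $z$ of stack $i$ by any $\phi\in\Phi$ and, above it, $\psi\in\Psi$ with $\phi+\psi=z$.
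\end{itemize}

The program handles the vertices in the order of the embedding. We list stack contents from bottom to top and maintain the following invariant.
\begin{quote}
Just before $v$ is handled, stack $i$ consists of one pair $(-Dx_u,\,Dx_u)$ for each edge $uu'$ on page $i$ with $u<v\le u'$. Here $x_u$ is the value chosen for $u$. The pairs are sorted by increasing $u$, and for equal $u$ by decreasing $u'$.
\end{quote}
Since the edges of a page do not cross, $u'$ is nonincreasing from bottom to top. Hence the pairs of the edges that end at $v$ are on top.

To handle $v$, first execute $\push(1)$; $\push(2)$; $\trans(2,1,[D])$. This chooses $x_v\in[D]$, and leaves $x_v$ on stack $1$ and $-x_v$ on stack $2$. Next process the edges from earlier vertices, from the top of each stack downwards. Then process the edges to later vertices, by decreasing other endpoint. For an edge on a page $i\ge3$, execute $\mv(2,i,B)$ before processing it and $\mv(i,2,B)$ afterwards. Thus, when an edge on page $i$ is processed, the top of stack $i$ is $\varepsilon x_v$, where $\varepsilon=1$ if $i=1$ and $\varepsilon=-1$ otherwise. Note that $Da+\varepsilon b$ determines the pair $(a,b)\in[D]^2$.

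\emph{An edge $uv$ with $u<v$.} Stack $i$ ends with $(-Dx_u,\,Dx_u,\,\varepsilon x_v)$. Execute
\[
\add(i);\quad \tst\bigl(i,\{Da+\varepsilon b:(a,b)\in C_{uv}\}\bigr);\quad \add(i).
\]
This can succeed exactly when $(x_u,x_v)\in C_{uv}$. It replaces the three values by $\varepsilon x_v$.

\emph{An edge $vu'$ with $v<u'$.} With $a$ ranging over $[D]$ in each set, execute
\[
\spl\bigl(i,\{-Da\},\{Da+\varepsilon a\}\bigr);\quad \spl\bigl(i,\{Da\},\{\varepsilon a\}\bigr).
\]
The first split needs $-Da+Da'+\varepsilon a'=\varepsilon x_v$. Equivalently $Da'+\varepsilon a'=Da+\varepsilon x_v$, whose only solution is $a=a'=x_v$. The second split then also has a unique solution. Stack $i$ now ends with $(-Dx_v,\,Dx_v,\,\varepsilon x_v)$.

Finally execute $\trans(1,2,[D])$; $\pop(1)$; $\pop(2)$. This removes $x_v$ and $-x_v$ and restores the invariant.

The values $x_v$ are chosen freely, and a choice extends to a run without failure exactly when it satisfies every constraint. Each vertex and each edge contributes $\Theta(1)$ transfers, and all listed amounts lie in $B$.
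\end{proof}

\subsection{From Stacks to Agents}\label{sec:agents}

Each register will own some slots and one job, and its value will correspond to the number of its slots that the events cover. The obstacle is that the job of a low register may also run in the slots of the registers above it. A surplus in one register could then hide a deficit in another. We prevent this by representing one unit by more slots in higher registers.

\begin{proof}[Proof of Lemma~\ref{lem:agents}]
The two registers touched by a transfer depend only on the text of the program. Delete the push and pop of every untouched register, so that at most $2m$ registers remain. For a register $v$, let $h_v\in[2m]$ be its height in its stack, and let $\deg(v)$ be the number of transfers that touch it. The \emph{parent} of $v$ is the register directly below it. This defines a forest whose roots have height $1$. Write $u\preceq v$ if $u$ is $v$ or a descendant of $v$.

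For a choice of amounts, let $\val(v)$ be the total added to $v$ minus the total subtracted from it. The program is satisfiable if and only if some choice makes every $\val(v)$ zero.

\paragraph{The timeline.}
Let $w=4mM$. Every event has length $\ell=(2q-1)w$. The timeline has one \emph{zone} per transfer, in program order, and each zone is followed by $\ell$ further slots. A zone consists of $2q-1$ \emph{cells} of $w$ slots, with a gap of $w$ slots between consecutive cells. Hence $T\le 6mqw=24m^2qM$.

Some slots are \emph{owned} by a register. A \emph{unit} of $v$ is a group of $h_v$ slots owned by $v$. Consider a transfer that subtracts from $u$ and adds to $v$. Write its amounts as $\phi_1\le\dots\le\phi_q$, repeating one if necessary. Its zone is filled as follows:
\begin{itemize}
\item for $1\le j<q$, cell $j$ contains $\phi_{j+1}-\phi_j$ units of $u$;
\item cell $q$ contains $M-\phi_q$ units of $u$ and $M+\phi_1$ units of $v$;
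\item for $1\le j<q$, cell $q+j$ contains $\phi_{j+1}-\phi_j$ units of $v$.
\end{itemize}
A cell contains at most $2M$ units, so they fit. Within a cell, the slots of each owner are consecutive. No other slots are owned.

For $j\in[q]$, let \emph{block} $j$ of the zone be the set of owned slots in cells $j,\dots,j+q-1$. By telescoping, it consists of $M-\phi_j$ units of $u$ and $M+\phi_j$ units of $v$. Give every slot owned by a register $v$ the \emph{weight} $1/h_v$, so that each unit has weight $1$. The blocks have three properties.
\begin{enumerate}
\item[(B1)] Every block has weight $2M$ and can be covered by one event.
\item[(B2)] The owned slots covered by any one event lie in a single block. Indeed, an event cannot meet two zones. To meet $q+1$ cells it would have to contain $q-1$ cells, $q$ gaps and two more slots, which exceeds $\ell$.
\item[(B3)] Any two blocks of a zone intersect, because both contain the owned slots of cell $q$, and $M-\phi_q>0$.
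\end{enumerate}

Define the \emph{quota} of $v$ as $c_v=h_vM\deg(v)$. Selecting one block in each zone selects an amount for each transfer, and
\begin{equation}\label{eq:count}
\text{the selected blocks contain exactly } c_v+h_v\val(v)\text{ slots owned by }v.
\end{equation}

\paragraph{The jobs.}
Agent $i$ has rigid jobs that fill all slots not owned by registers of stack $i$. One job per maximal run of such slots suffices, so she has $O(mq)$ rigid jobs.

Let $n_v$ be the number of slots owned by $v$. If $n_v<c_v$ for some $v$, the program is unsatisfiable by \eqref{eq:count}, and we stop and set $K=pT+1$. Otherwise, for each register $v$ of stack $i$, give agent $i$ a job with processing time $n_v-c_v$, omitted if this is zero. Its window is the smallest interval containing the zones of all transfers executed between the push and the pop of $v$. In this window, the slots not taken by her rigid jobs are exactly those owned by the registers $u\preceq v$. The jobs are feasible, since each can run in the slots of its own register. Set $K=\sum_v c_v$. The construction takes polynomial time.

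\paragraph{($\Leftarrow$)}
Suppose that some choice of amounts makes every $\val(v)$ zero. Cover the corresponding blocks with the $m$ events. By \eqref{eq:count}, they contain exactly $c_v$ slots of $v$. Run the job of $v$ in its other $n_v-c_v$ slots. The total agreement is $K$.

\paragraph{($\Rightarrow$)}
Consider a solution with total agreement at least $K$. Every agreement slot is owned, and it counts only for the agent of its owner. Let $y_v$ be the number of agreement slots owned by $v$, and put
\[
\sigma_v=\sum_{u\preceq v}(c_u-y_u).
\]
The jobs of the registers $u\preceq v$ must run in slots owned by these registers, and they avoid the agreement slots. Hence $\sum_{u\preceq v}(n_u-c_u+y_u)\le\sum_{u\preceq v}n_u$, that is, $\sigma_v\ge0$. The sum of $\sigma_v$ over all roots is $K-\sum_v y_v\le0$. So $\sigma_v=0$ at every root.

We have $c_v-y_v=\sigma_v-\sum_{u\text{ child of }v}\sigma_u$, and a child is one level higher than its parent. Also $\sum_v c_v/h_v=M\sum_v\deg(v)=2Mm$. The total weight of the agreement slots is therefore
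\begin{equation}\label{eq:weight}
\sum_v\frac{y_v}{h_v}\;=\;2Mm+\sum_{u\text{ not a root}}\sigma_u\Bigl(\frac1{h_u-1}-\frac1{h_u}\Bigr)\;\ge\;2Mm .
\end{equation}
On the other hand, by (B1) and (B2), the $m$ events cover owned slots of total weight at most $2Mm$. So both bounds are tight, which has three consequences.
\begin{enumerate}
\item Every $\sigma_u$ in \eqref{eq:weight} is zero, and hence $y_v=c_v$ for all $v$.
\item Every covered owned slot is an agreement slot.
\item The covered owned slots form $m$ pairwise disjoint full blocks. By (B3), there is exactly one in each zone.
\end{enumerate}
These blocks select an amount for each transfer, and they contain exactly $y_v=c_v$ slots of each register $v$. By \eqref{eq:count}, every $\val(v)$ is zero.
\end{proof}

\section{Algorithms for Polynomial T}\label{sec:alg}

We now show that one and two agents are easier than three, for arbitrary jobs and event lengths. Let $\Lambda$ be the number of sub-multisets of the multiset of event lengths. Then $\Lambda\le2^m$, and $\Lambda\le(m+1)^d$ if there are $d$ distinct lengths.

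\begin{theorem}\label{thm:alg}
\PESBA{} can be solved exactly
\begin{enumerate}
\item[(i)] in time $(\Lambda(N+T))^{O(1)}$ for one agent;
\item[(ii)] in time $2^{O(m\log m)}(N+T)^{O(\sqrt m)}$ for two agents.
\end{enumerate}
\end{theorem}

\paragraph{Algorithmic Framework.}
By Observation~\ref{obs:disjoint}, we may assume that the events occupy disjoint intervals $[s_1,t_1],\dots,[s_m,t_m]$, numbered from left to right. Fix an agent. Let $X_b$ be the union of the first $b$ intervals, and define
\[
P_b=\rank(X_b),\qquad R(s,t)=\rank([s,t]).
\]
So $P_0=0$, and $P_m$ is her agreement. The table $R$ does not depend on the events and can be computed in advance in time $(N+T)^{O(1)}$. The analysis has two steps.

\begin{enumerate}
\item The agreement satisfies a recurrence over intervals (Section~\ref{sec:rec}).

\begin{lemma}\label{lem:rec}
For every $b\in[m]$, we have $P_b=\min_{1\le a\le b}\bigl(P_{a-1}+R(s_a,t_b)\bigr)$.
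\end{lemma}

\item One stack suffices to evaluate this recurrence (Section~\ref{sec:stack}).

\begin{lemma}\label{lem:stack}
There is a deterministic procedure with access to $R$ that reads the intervals once from left to right and computes $P_m$. Its memory consists of $O(1)$ integers in $[0,T]$ and one stack of triples of such integers. It makes at most $2m$ pushes.
\end{lemma}
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let the number $n$ of agents be constant, and try every threshold $K\le nT$. We build a nondeterministic automaton with $n$ stacks. In each of $m$ rounds, it guesses an unused event and a position to the right of the previous one. It passes this interval to the procedure of Lemma~\ref{lem:stack} for each agent in turn. At the end it empties the stacks, and it accepts if the $n$ values $P_m$ sum to at least $K$.

All work between stack operations, including the lookups in $R$, is built into the transition table. A transition changes the state and performs at most one push or pop. Runs have length $O(m)$, and accepting runs correspond to disjoint schedules with total agreement at least $K$.

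(i) The state records the multiset of lengths used so far. So there are $\Lambda T^{O(1)}$ states and $T^{O(1)}$ stack symbols. For $n=1$ this is a pushdown automaton. The standard emptiness test~\cite{HU} finds an accepting run, if there is one, in time polynomial in its size.

(ii) Try all $m!$ orders of the events. With the order fixed, the state needs only the number of events used, so there are $T^{O(1)}$ transitions. Next try all $2^{O(m)}$ \emph{shapes} of a run. A shape specifies the number of steps and, for each step, whether it pushes, pops or does neither, and on which stack. Discard the shapes that pop an empty stack or end with a nonempty one. In the others, each pop is matched with the push whose symbol it removes.

An accepting run of a given shape is a solution of the following binary CSP. There is one variable per step, and its value is a transition of the prescribed kind. The first transition starts in the initial state, and the last ends in an accepting state. Consecutive transitions agree on the state between them. A matched push and pop agree on the symbol.

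Order the variables by time. The matched pairs of one stack do not cross, and edges between consecutive steps cross nothing. So the graph has an $n$-page embedding. For $n=2$ it is planar and has $O(m)$ vertices, and Fact~\ref{f:planar} solves the CSP in time $T^{O(\sqrt m)}$.

In both cases the run gives the event positions, and the job schedules are then found by the flow computation of~\cite{LLLZ}.
\end{proof}

The proof also locates the source of the logarithm in Theorem~\ref{thm:hard}(ii). For every fixed $n$, it reduces \PESBA{} to CSPs with $O(m)$ variables, maximum degree three and domain size $T^{O(1)}$. Hence excluding time $f(m)(N+T)^{o(m)}$ for a fixed number of agents would also exclude time $f(k)D^{o(k)}$ for CSPs of maximum degree three on $k$ variables. This would strengthen the bound that Fact~\ref{f:marx} gives for them.

\subsection{A Recurrence for the Agreement}\label{sec:rec}

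\begin{proof}[Proof of Lemma~\ref{lem:rec}]
For each $a\le b$ we have $X_b\subseteq X_{a-1}\cup[s_a,t_b]$. Rank is monotone and subadditive, so $P_b\le P_{a-1}+R(s_a,t_b)$.

For the converse, extend a basis of $X_1$ to a basis of $X_2$, and so on. This gives an independent set $Y\subseteq X_b$ with $|Y\cap X_a|=P_a$ for all $a\le b$. Let $\overline Y$ be the set of slots spanned by $Y$. It contains $X_b$. Let $H$ be the maximal interval inside $\overline Y$ that contains $[s_b,t_b]$.

We claim that $Y\cap H$ spans $H$. Let $z\in H\setminus Y$. The set $Y\cup\{z\}$ violates \eqref{eq:hall} and $Y$ does not. So some interval $I\ni z$ has $|Y\cap I|=\mathsf{slack}(I)$. No independent subset of $I$ is larger than this, so $Y\cap I$ spans $I$. Thus $I\subseteq\overline Y$, and the maximality of $H$ gives $I\subseteq H$. Hence $Y\cap H$ spans $z$, which proves the claim.

Each of the first $b$ events is an interval inside $\overline Y$, so it lies inside $H$ or is disjoint from $H$. Those inside $H$ are the events $a,\dots,b$ for some $a$. Therefore
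\[
R(s_a,t_b)\le\rank(H)=|Y\cap H|=P_b-P_{a-1}.\qedhere
\]
\end{proof}

\subsection{Evaluation with One Stack}\label{sec:stack}

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
For $t\ge s_b$, define
\[
g_b(t)=P_{b-1}+R(s_b,t),\qquad F_b(t)=\min_{a\le b}g_a(t).
\]
By Lemma~\ref{lem:rec}, $P_b=F_b(t_b)$. For $a<b$ and $s_b\le t<T$, submodularity of the rank gives
\[
R(s_a,t+1)-R(s_a,t)\le R(s_b,t+1)-R(s_b,t).
\]
So $g_b-g_a$ is nondecreasing on $[s_b,T]$. Consequently, for $b\ge2$, the set
\[
Z_b=\{t\in[t_b,T]:g_b(t)\le F_{b-1}(t)\}
\]
is an initial segment of $[t_b,T]$, possibly empty.

A stack entry is a triple $(s_a,P_{a-1},z)$. It describes the function $g_a$ together with an \emph{expiry time} $z$. After round $b$, the following invariant holds.
\begin{quote}
All entries have $a\le b$. The expiry times increase strictly from top to bottom and end with $T$. For each $t\in[t_b,T]$, the topmost entry with $z\ge t$ satisfies $g_a(t)=F_b(t)$.
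\end{quote}
The stack is initially empty. Round $b$ knows $P_{b-1}$, reads $[s_b,t_b]$ and proceeds as follows.
\begin{enumerate}
\item Pop entries until one with $z\ge t_b$ and $g_a(z)<g_b(z)$ has been popped, or the stack is empty. Call this entry, if it exists, the \emph{survivor}. Discard the other popped entries.
\item If there is no survivor, push $(s_b,P_{b-1},T)$ and set $P_b=g_b(t_b)$.
\item Otherwise, push the survivor $(s_a,P_{a-1},z)$ back. If $g_b(t)\le g_a(t)$ for some $t\in[t_b,z]$, let $z'$ be the largest such $t$ and push $(s_b,P_{b-1},z')$. Set $P_b=\min\{g_a(t_b),g_b(t_b)\}$.
\end{enumerate}

Round $1$ establishes the invariant. Let $b\ge2$. An entry with $z\ge t_b$ has $g_a(z)=F_{b-1}(z)$. So a popped entry is discarded exactly when $z<t_b$ or $z\in Z_b$.

If there is no survivor, then $T\in Z_b$. Hence $F_b=g_b$ on $[t_b,T]$, and Step 2 is correct.

Otherwise the survivor has $z\notin Z_b$, so $Z_b\subseteq[t_b,z-1]$. Let $t\in[t_b,z]$. If $t\in Z_b$, then $g_b(t)\le F_{b-1}(t)\le g_a(t)$. If $t\notin Z_b$, then $t$ exceeds the expiry times of all discarded entries, so $g_a(t)=F_{b-1}(t)<g_b(t)$. Thus Step 3 pushes a new entry exactly when $Z_b\neq\emptyset$, and then $z'=\max Z_b<z$. The stack now describes $g_b$ on $Z_b$ and $F_{b-1}$ on the rest of $[t_b,T]$, so the invariant holds. The same two cases at $t=t_b$ show that $P_b$ is computed correctly.

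Each round makes at most two pushes and keeps $O(1)$ numbers outside the stack.
\end{proof}

\section{A Tight Bound for Arbitrary T}\label{sec:arb}

When the timeline may be exponentially long, a single register can hold a very large number. The advantage of having only two agents then disappears.

\begin{theorem}\label{thm:arb}
For arbitrary timelines and any number of agents, \PESBA{} can be solved in time $f(m)N^{O(m)}$. Under ETH it has no $f(m)N^{o(m)}$ algorithm, even for events of equal length and two agents with at most one non-rigid job each.
\end{theorem}

\begin{proof}
\emph{Algorithm.} Cut the timeline before every release time and after every deadline. This gives $O(N)$ segments, and every job window is a union of segments. By Observation~\ref{obs:disjoint}, the events may be taken disjoint. Guess their order, and guess the segments containing the first and last slot of each event. There are $m!\cdot O(N)^{2m}$ guesses.

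Take the starting times $s_1,\dots,s_m$ as integer variables. The guess and the disjointness are linear constraints on them. Under these constraints, the number $x_I$ of covered slots in a segment $I$ is an affine function of the starting times. Introduce real variables $u_{j,I}\ge0$ for the work on job $j$ in each segment $I$ of its window, and $y_{i,I}\ge0$ for the agreement of agent $i$ in $I$. Maximize $\sum_{i,I}y_{i,I}$ subject to
\[
\sum_I u_{j,I}=p_j,\qquad y_{i,I}\le x_I,\qquad y_{i,I}+\sum_{j\text{ of agent }i}u_{j,I}\le|I| .
\]
For fixed integer starting times, this is a flow problem with integer capacities, so it has an integral optimum. Within a segment, all slots are interchangeable for the jobs. Hence this optimum is the best total agreement for those starting times. The program has $m$ integer variables, and Lenstra's algorithm for mixed integer programs~\cite{Lenstra} solves it in time $f(m)N^{O(1)}$.

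\emph{Lower bound.} By the sparsification lemma~\cite{IPZ} and the textbook reduction from 3-SAT, ETH implies that, for some $\delta>0$, Subset Sum with $\nu$ items of $O(\nu)$ bits cannot be solved in time $O(2^{\delta\nu})$. Fix $m\ge2$, and split the items into $m-1$ groups of size at most $\lceil\nu/(m-1)\rceil$. For $e<m$, let $\Phi_e$ list all subset sums of group $e$. Let $\Phi_m$ contain only the negative of the target. The program
\[
\push(1);\ \push(2);\ \trans(1,2,\Phi_1);\ \dots;\ \trans(1,2,\Phi_m);\ \pop(1);\ \pop(2)
\]
is satisfiable exactly when the Subset Sum instance has a solution. It has one register per stack, so the construction of Lemma~\ref{lem:agents} gives an instance of the stated kind. For fixed $m$, its size and the time to build it are $2^{O(\nu/m)}\nu^{O(1)}$, with absolute constants in the exponents. An $f(m)N^{o(m)}$ algorithm, applied with a sufficiently large constant $m$, would therefore solve Subset Sum in time $O(2^{\delta\nu})$.
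\end{proof}

\section{Conclusion}

We studied how far the exact one-event algorithm of~\cite{LLLZ} can be extended to $m$ events. Under ETH and on polynomial timelines, the best exponent of the input size is constant for one agent, of order $\sqrt m$ for two agents, and of order between $m/\log m$ and $m$ for three or more. On arbitrary timelines it is of order $m$ from two agents on.

Three questions remain open. First, we do not know whether one agent on an arbitrary timeline can be handled in time $f(m)N^{O(1)}$. Second, the bounds for three agents differ by a logarithmic factor in the exponent, which is tied to the complexity of sparse CSPs. Third, our reductions separate total agreement $K$ from $K-1$. They leave open how well a fixed number of agents can be approximated in polynomial time.

\end{document}
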